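\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\overline R}
\newcommand{\bV}{\overline V}
\newcommand{\bQ}{\overline Q}
\newcommand{\bJ}{\overline J}
\newcommand{\bM}{\overline M}

\title{No Reward Is Enough: An Exponential Separation\\ between Reward Shaping and Dynamics Shaping\\ for Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert who knows how to solve a task can try to speed up a reinforcement learning (RL) agent by shaping its environment. Is it always enough to redesign the rewards? We prove that it is not. We construct a deterministic environment with two actions, horizon $H$ and three states per step, together with three initial policies, each at least as accurate as the uniform policy in every state. For \emph{every} bounded Markov reward function, softmax policy gradient needs $\exp(\Omega(\sqrt H))$ iterations from at least one of the three. This holds with exact gradients, and for REINFORCE with step sizes that are small relative to the reward's margin. The obstruction is visible in the optimization landscape: rewards without spurious local maxima exist in every environment, but in the worst case their margin must be $2^{-\Theta(H)}$. In contrast, a simple change of the dynamics, computed from a state abstraction, makes REINFORCE efficient in every environment, with no dependence on the number of ground states. The two forms of shaping are therefore exponentially separated.
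\end{abstract}

\section{Introduction}

Policy gradient methods can be very slow when feedback is sparse or misleading \cite{kakade,agarwal}. The usual remedy is \emph{shaping}: an expert modifies the environment so that good behavior is easier to find. Most often the expert modifies the rewards \cite{ng}, although one can also modify the dynamics \cite{randlov}.

Kamalaruban, Devidze, Cevher and Singla \cite{source} give a framework that allows both. Their expert holds a state abstraction and a near-optimal abstract policy, and builds an environment in which that policy is optimal by a margin. They set two objectives: near-optimal policies should transfer to the original environment, and learning should become easier. They prove a guarantee for the first and support the second by experiments with vanilla policy gradient. Part of their motivation is that effective shaping may require a change of dynamics. This leaves a basic question. Is there an environment in which no reward makes learning fast, while a change of dynamics does?

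Earlier work does not answer it. Invariance results show that shaping is safe, not that it helps; see \cite{survey} for a recent account. Well-chosen rewards are known to help particular learners \cite{laud,devidze,sowerby,gupta}. On the negative side, softmax policy gradient is slowed by saturation \cite{mei} and can take exponential time, even from the uniform policy and with every state as a possible start \cite{li}. Such lower bounds fix an unfavorable reward, which is exactly what the expert may replace. Abel et al.\ \cite{abel} exhibit tasks that no Markov reward can \emph{express}, but following a given deterministic policy is always expressible. Closest in spirit, Zhang et al.\ \cite{zhang} separate adaptive from non-adaptive perturbations of a given reward for Q-learning. To our knowledge, no earlier lower bound for policy gradient holds against all reward functions.

Our main contributions are the following.
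\begin{enumerate}[I]
\item We give one environment and three initial policies such that every bounded reward function leaves softmax policy gradient stuck for exponential time from one of them (Theorem~\ref{thm:lower}). The expert knows the environment, the optimal policy, the algorithm and the three initial policies.
\item We show that shaping the dynamics makes REINFORCE efficient in every environment, using only the knowledge assumed in \cite{source} (Theorem~\ref{thm:upper}). This is the easier half of the separation.
\item We determine, up to the constant in the exponent, the margin at which rewards can remove spurious local maxima (Theorem~\ref{thm:landscape}). We also show that in undiscounted goal-reaching tasks, rewards with a non-negligible margin can fail even for learners with undirected exploration (Theorem~\ref{thm:dither}).
\end{enumerate}

Teaching a policy and forcing one by poisoning are the same mathematical problem \cite{ma,rakhsha,source}. Our results thus also show that an attacker who may install any fixed reward can be exponentially weaker than one who may alter transitions.

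\section{Problem Statement}

\paragraph{Setup.}
An environment is an episodic MDP $M=(\mathcal S,\mathcal A,T,R,\mu_0,H)$ with rewards in $[0,1]$. Its states are arranged in layers $1,\dots,H$. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $d^\pi(s)$ for the probability of visiting $s$. The expert wants to teach a deterministic policy $\pi^\dagger$. Any action other than $\pi^\dagger(s)$ is a \emph{mistake}.

\emph{Reward shaping} replaces $R$ by an arbitrary $\bR:\mathcal S\times\mathcal A\to[0,1]$. Bars denote quantities computed with $\bR$. Discounting is a special case, because the factor $\gamma^{h-1}$ can be absorbed into $\bR$. The \emph{gap} of an action and the \emph{cost} of a policy are
\[
g(s,a)=\bV^{\pi^\dagger}(s)-\bQ^{\pi^\dagger}(s,a),\qquad
W^\pi(s)=\bV^{\pi^\dagger}(s)-\bV^{\pi}(s).
\]
Both are at most $H$ in absolute value. By telescoping \cite{kakade}, $W^\pi(s)$ is the expected sum of the gaps of the mistakes that $\pi$ makes from $s$ onward. The \emph{margin} $\delta$ of $\bR$ is the smallest gap of a mistake. The framework of \cite{source} asks for $\delta>0$; we do not.

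\paragraph{The learner.}
In our lower bound, $\mathcal A=\{0,1\}$, $\pi^\dagger\equiv1$, and action $a$ leads from $s$ to a single next state $s^a$. We write $g(s)=g(s,0)$. A tabular softmax policy is determined by the logit differences $\theta(s)$:
\[
p(s)=\pi(1\mid s)=\frac{1}{1+e^{-\theta(s)}},\qquad q(s)=1-p(s).
\]
Updating two logits per state instead of their difference only doubles the step size. The policy gradient is
\begin{equation}\label{eq:grad}
\nabla(s):=\frac{\partial\bJ}{\partial\theta(s)}=d(s)\,p(s)\,q(s)\,\big[g(s)+W(s^0)-W(s^1)\big],
\end{equation}
where $W=0$ after the last layer.

\begin{definition}\label{def:learner}
A \emph{gradient learner} with noise level $\sigma\in[0,H]$ updates $\theta_{t+1}=\theta_t+\eta_tG_t$. The step size $\eta_t\in[0,1/(2H)]$ may depend on the past. Conditionally on the past, for every $s$,
\[
\E_t[G_t(s)]=\nabla_t(s),\qquad |G_t(s)|\le H,\qquad \mathrm{Var}_t[G_t(s)]\le\sigma^2d_t(s)p_t(s)q_t(s).
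\]
\end{definition}

Exact policy gradient has $\sigma=0$. REINFORCE \cite{williams}, with any state-dependent baseline in $[0,H]$ and batches of $B$ episodes, has $\sigma^2=H^2/B$.

\paragraph{Objective.}
The expert shapes the environment once, before training. Shaping succeeds for a learner if, after $\mathrm{poly}(H,1/\epsilon)$ iterations in the shaped environment, its policy is $\epsilon$-optimal in $M$. We allow a further polynomial dependence on the number of policy parameters.

\section{Our Approach}

Section~\ref{sec:ideas} explains the obstruction. Section~\ref{sec:lower} constructs the hard environment and proves that every reward fails on it. Section~\ref{sec:upper} constructs the shaped dynamics.

\subsection{High-level Ideas}\label{sec:ideas}

Suppose that a mistake takes the learner to a part of the environment that it has mastered, while the correct action takes it to a part where it will make many mistakes. The first mistake is then attractive unless its penalty exceeds all the later ones together. We arrange for each group of mistakes to play both roles. For one learner it is an escape to familiar ground, and for another it is part of the unfamiliar ground. A reward that suits all learners must therefore have penalties that shrink geometrically along the episode, and the last ones are too small to teach anything.

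For every other reward, some learner is drawn toward an escape. It could still recover by practicing in the unfamiliar region before it stops going there. The main step is to rule this out. We show that the total movement of \emph{all} logits in the unlearned layers of the region is at most a constant times the decrease of two logits that guard its entrance. Softmax logits fall only logarithmically in time. A region of $m$ layers thus takes $e^{\Omega(m)}$ iterations to learn.

\subsection{Construction of $M$}\label{sec:lower}

The environment $M_{n,m}$ has horizon $H=nm$. Its states are pairs $(h,l)$ of a layer $h$ and a \emph{lane} $l\in\{0,1,2\}$, and the initial lane is uniform. The layers form $n$ consecutive \emph{blocks} of $m$ layers. In block $i$, lane $i\bmod 3$ \emph{rests} and the other two lanes are \emph{active}.
\begin{enumerate}[(i)]
\item Action $1$ keeps the lane.
\item Action $0$ keeps the lane if the lane rests, and otherwise moves to the other active lane.
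\item The original reward is $R(s,a)=a$. Hence $J^*-J(\pi)$ is the expected number of mistakes.
\end{enumerate}

Given an integer $k$, define three initial policies $\theta^{(0)},\theta^{(1)},\theta^{(2)}$ by
\[
\theta^{(c)}(h,l)=8k\cdot\one\{l=c\}.
\]
Policy $\theta^{(c)}$ has mastered lane $c$, for instance from a demonstration, and is uniform elsewhere.

\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large, $n=10k$ and $m=10^4k$, so that $H=10^5k^2$. For every reward $\bR:\mathcal S\times\mathcal A\to[0,1]$ on $M_{n,m}$ there is a lane $c$ with the following property. Every gradient learner that starts at $\theta^{(c)}$ and obeys
\begin{equation}\label{eq:step}
\eta_t\sigma^2\le\max\{\delta,0\}/800\quad\text{for all }t
\end{equation}
satisfies, with probability at least $0.9$,
\[
J^*-J(\pi_t)\ge \tfrac1{12}\qquad\text{for all }t\le e^k .
\]
For exact policy gradient, condition \eqref{eq:step} is vacuous.
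\end{theorem}

\begin{proof}
Put $K=\lfloor e^k\rfloor$ and $\zeta=H^2e^{-6k}$. For large $k$ we have $\zeta\le e^{-2k}/200$.

Whichever lane $c$ we choose, let $\tau_1$ be the first time that a logit in lane $c$ is below $6k$. Lemma~\ref{lem:logits}(a) in the Appendix gives $\Prob(\tau_1\le K)\le He^{-2k}$. Before $\tau_1$, an episode started from any state contains a mistake in lane $c$ with probability at most $He^{-6k}$. In particular,
\begin{equation}\label{eq:sink}
W_t(s)\le\zeta\qquad\text{for $s$ in lane $c$ and }t<\tau_1 .
\end{equation}

\medskip\noindent\textbf{Case 1: $\delta\le e^{-2k}$.}
Among the states with $g(u)\le e^{-2k}$, let $u$ be one in the latest layer. All later gaps are positive, so $W(u^1)\ge0$. If $u$ is active, let $c$ be the lane to which a mistake at $u$ leads. If $u$ rests, then $u^0=u^1$, and we let $c$ be any other lane. In both cases $\theta_0(u)=0$, and \eqref{eq:grad} and \eqref{eq:sink} give $\nabla_t(u)\le2e^{-2k}$ for $t<\tau_1$.

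Up to time $\min\{K,\tau_1\}$, the accumulated drift of $\theta_t(u)$ is therefore at most $2e^{-k}\le\frac12$. By \eqref{eq:step}, its martingale part has variance at most $Ke^{-2k}\le e^{-k}$. Kolmogorov's inequality shows that $\theta_t(u)\le1$ for all $t\le K$, except with probability $4e^{-k}+He^{-2k}$. On this event, an episode that starts in the lane of $u$ contains a mistake with probability at least $1/(1+e)>\frac14$. That lane is the initial one with probability $\frac13$, which proves the claim.

\medskip\noindent\textbf{Case 2: $\delta>e^{-2k}$.}
Now all gaps are positive and all costs are nonnegative.

\smallskip\noindent\emph{Step 1: choosing the block and the learner.}
For each block $j$, let
\begin{equation}\label{eq:mu}
\mu_j=\max_{l\text{ active in block }j}\ \ \min_{h\text{ in block }j}\ g(h,l).
\end{equation}
For large $k$ we have $\delta\ge H2^{1-n/2}$. Lemma~\ref{lem:select} then gives a block $i\ge3$ with $\mu_{i-2},\mu_{i-1}\le2\mu$, where $\mu:=\mu_i\ge\delta$. Let $c$ be the lane that rests in block $i$. For $l\ne c$, let $v_l$ be the first state of block $i$ in lane $l$, and put
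\[
f_t=\sum_{l\ne c}d_t(v_l),\qquad F_t=\sum_{l\ne c}d_t(v_l)W_t(v_l).
\]
Call a layer of block $i$ \emph{fresh} at time $t$ if both of its active logits have stayed in $[-1,1]$ up to and including time $t$. Initially all $m$ layers are fresh. Let $\tau_2$ be the first time that fewer than $m/2$ are fresh, and let $\tau=\min\{K,\tau_1,\tau_2\}$. For $t<\tau$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:block}
W_t(v_l)\ge\frac{m\mu}{20}\quad(l\ne c),\qquad\qquad
\sum_{s\text{ active in a fresh layer}}|\nabla_t(s)|\le3F_t .
\end{equation}

\smallskip\noindent\emph{Step 2: each entrance has a guard.}
Fix $l\ne c$. In one of the blocks $i-2$ and $i-1$, lane $l$ rests. In the other, the active lanes are $l$ and $c$. Among the states $(h,l)$ of the latter block, let $u$ minimize $g(h,l)-h\mu/100$. Every later state of lane $l$ in that block has gap at least $g(u)+\mu/100$. Moreover,
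\[
g(u)\le2\mu+\frac{m\mu}{100}\le\frac{m\mu}{40}.
\]

Fix $t<\tau$ and drop it from the notation. Let $r$ be the probability, starting from $u^1$, of staying in lane $l$ until $v_l$. The only way to leave the lane before $v_l$ is a mistake at one of the later states just mentioned. Hence
\[
W(u^1)\ge rW(v_l)+(1-r)\big(g(u)+\mu/100\big).
\]
Let $\alpha=W(u^1)-g(u)-W(u^0)$. This equals $\bQ^\pi(u,0)-\bQ^\pi(u,1)$, so $\alpha\le H$. We have $g(u)\le W(v_l)/2$ by \eqref{eq:block}, and $W(u^0)\le\zeta\le\mu/200\le W(v_l)/4$ by \eqref{eq:sink}. Therefore
\begin{equation}\label{eq:alpha}
\alpha\ \ge\ r\,\frac{W(v_l)}4+(1-r)\frac{\mu}{200}\ \ge\ \frac{\mu}{200}.
\end{equation}
An episode that reaches $v_l$ either stays in lane $l$ from $u$ onward or contains a mistake in lane $c$. Thus $d(v_l)\le d(u)p(u)r+He^{-6k}$. With \eqref{eq:alpha} and $W(v_l)\le H$, this gives
\begin{equation}\label{eq:flow}
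d(u)\,p(u)\,\alpha\ \ge\ \tfrac14\big(d(v_l)W(v_l)-\zeta\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the guards limit the total practice.}
Let $\Delta=\theta_{t+1}(u)-\theta_t(u)$ and $y=\eta_t\,d(u)p(u)q(u)\,\alpha$. Then $\E_t\Delta=-y$ by \eqref{eq:grad}. By Definition~\ref{def:learner}, \eqref{eq:step} and \eqref{eq:alpha},
\[
\E_t\Delta^2\le y\,\frac{\eta_t\sigma^2}{\alpha}+y^2\le\frac y4+\frac y8\le\frac y2 .
\]
Consider the potential $\varphi(\theta)=\theta+e^\theta$. Since $|\Delta|\le1$, we have $e^\Delta\le1+\Delta+\Delta^2$. Using $q(u)(1+e^{\theta_t(u)})=1$ and then \eqref{eq:flow},
\[
\E_t\big[\varphi(\theta_{t+1}(u))\big]-\varphi(\theta_t(u))
\le-\frac y2\big(1+e^{\theta_t(u)}\big)
=-\frac{\eta_t}2\,d(u)p(u)\alpha
\le-\frac{\eta_t}8\big(d(v_l)W(v_l)-\zeta\big).
\]
We have $\varphi(\theta_0(u))=1$, and $\E\,\varphi(\theta_\tau(u))\ge-2k-2$ by Lemma~\ref{lem:logits}(b). Summing over $t<\tau$ and over the two lanes $l\ne c$ gives
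\begin{equation}\label{eq:budget}
\E\sum_{t<\tau}\eta_tF_t\le16(2k+3)+2K\zeta\le40k .
\end{equation}

\smallskip\noindent\emph{Step 4: most layers stay fresh.}
For an active state $s$ of block $i$, stop the process $\theta_t(s)$ at time $\tau$ or when its layer ceases to be fresh, whichever comes first. Write the stopped value as $D_s+N_s$, where $D_s$ is the sum of the drifts $\eta_t\nabla_t(s)$ and $N_s$ is the martingale part. By \eqref{eq:block} and \eqref{eq:budget},
\[
\sum_s\E|D_s|\le120k .
\]
No probability enters or leaves the pair of active lanes inside block $i$. So $\sum_sd_t(s)=mf_t\le20F_t/\mu$ for $t<\tau$, and
\[
\sum_s\E N_s^2\le\E\sum_{t<\tau}\eta_t^2\sigma^2\,\frac{mf_t}4\le\frac{\delta}{800}\cdot\frac5\mu\cdot40k\le\frac k4 .
\]
A layer that is not fresh at time $\tau$ contains a state with $|D_s+N_s|>1$, and hence with $2|D_s|+4N_s^2>1$. The expected number of such layers is therefore at most $241k$. By Markov's inequality,
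\[
\Prob(\tau_2\le K)\le\frac{482k}{m}+\Prob(\tau_1\le K)<0.1 .
\]
As long as a fresh layer exists, an episode that starts outside lane $c$ contains a mistake with probability at least $\frac14$. So $J^*-J(\pi_t)\ge\frac16$ for all $t\le K$ on the event $\tau_2>K$.
\end{proof}

\subsection{Construction of $\bM$}\label{sec:upper}

Now let $M$ be any environment with finitely many actions and a possibly continuous state space. As in \cite{source}, the expert has an abstraction $\phi:\mathcal S\to\mathcal X_\phi$ and a policy $\pi_\phi:\mathcal X_\phi\to\mathcal A$ such that $\pi^\dagger=\pi_\phi\circ\phi$ is $\epsilon_{V^*}$-optimal. Define $\bM$ as follows.
\begin{enumerate}
\item The action $\pi^\dagger(s)$ earns reward $1$ and has its original transition law.
\item Any other action earns reward $0$ and ends the episode.
\end{enumerate}
This is a strict form of early termination, a familiar device in practice \cite{peng}.

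The learner has one logit $\theta(x,a)$ for each action $a$ and each cell $x$ of a partition of $\mathcal S$ into $N$ cells. The partition may be $\phi$ itself or any refinement of it, including the tabular one. After each episode in $\bM$, REINFORCE adds $\eta\sum_hY_h\nabla_\theta\log\pi_\theta(a_h\mid s_h)$ to $\theta$, where $Y_h$ is the reward collected from step $h$ onward.

\begin{theorem}\label{thm:upper}
Suppose that the initial policy gives the expert's action probability at least $p_0$ in every cell. Let $\eta>0$ be arbitrary and $\bar\eta=\min\{\eta,1/H\}$. After $K$ episodes in $\bM$, the performance in $M$ satisfies
\[
\E\big[J^*-J(\pi_K)\big]\le\epsilon_{V^*}+\frac HK\left(1+\frac{4N}{\bar\eta}\Big(\frac1{p_0}+\ln\Big(1+\frac{HK}{p_0}\Big)\Big)\right).
\]
\end{theorem}

\begin{proof}
Fix an episode and a cell $x$. Let $p$ be the probability of the expert's action in $x$, and put $q=1-p$ and $o=q/p$. Let $C\le H$ be the number of correct actions taken in $x$ during the episode.

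A mistake has $Y_h=0$ and causes no update, as in reward--inaction automata \cite{narendra}. A correct action has $Y_h\ge1$, and raises the difference between the correct logit and each other logit of its cell by at least $\eta q$. The new odds therefore satisfy $o'\le oe^{-z}$, where $z=\bar\eta qC\le1$. In particular, $o-o'\ge oz/2\ge0$.

Let $\kappa=1/(HK)$ and $\Psi(o)=o+\ln(1+o/\kappa)$. This potential never increases. If $o\ge\kappa$, then
\[
\Psi(o)-\Psi(o')\ge(o-o')\Big(1+\frac1{o+\kappa}\Big)\ge\frac z4(o+1)=\frac{\bar\eta}4\,oC .
\]
Given the past, the expected number of mistakes in $x$ is $o\,\E C$. Cells with $o<\kappa$ together contribute at most $\kappa H$ expected mistakes per episode.

Let $e(\pi)$ be the probability that an episode under $\pi$ contains a mistake. It is the same in $M$ and $\bM$. Summing over cells and episodes gives
\[
\sum_{t<K}\E\,e(\pi_t)\le1+\frac{4N}{\bar\eta}\,\Psi(1/p_0).
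\]
Since $p$ never decreases in any cell, $e(\pi_t)$ never increases, so $\E\,e(\pi_K)$ is at most this bound divided by $K$. Finally, $J(\pi^\dagger)-J(\pi)\le He(\pi)$, by coupling the two policies until the first mistake (cf.\ \cite{ross}).
\end{proof}

On $M_{n,m}$ this construction leaves the reward unchanged and shapes only the dynamics. All three learners of Theorem~\ref{thm:lower} have $N=3H$ and $p_0=\frac12$. With any step size of at least $1/\mathrm{poly}(H)$, each becomes $\epsilon$-optimal in expectation after $\mathrm{poly}(H,1/\epsilon)$ episodes. This completes the separation.

\section{Practical Considerations}

\paragraph{Other parameterizations.}
The proof of Theorem~\ref{thm:lower} uses the softmax, but the underlying obstruction does not. Call a policy a \emph{spurious local maximum} if it makes a mistake with positive probability and maximizes $\bJ$ over a neighborhood in the space of stochastic policies.

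\begin{theorem}\label{thm:landscape}
(a) For every finite environment and every $\pi^\dagger$, some reward with margin at least $2^{-H}$ has no spurious local maximum.
(b) On $M_{n,6}$ with $n\ge3$, every reward with margin at least $2H\cdot2^{-H/12}$ has a spurious local maximum that makes a mistake with probability $\frac23$.
\end{theorem}

\paragraph{Undirected exploration.}
Theorem~\ref{thm:lower} does not cover learners that keep a fixed rate of random actions. When episodes have no time limit and no discount, a simpler example defeats these learners too, from the uniform policy.

The corridor $C_k$ has states $0,\dots,2k-1$ and starts at $0$. Action $1$ moves up with probability $\frac12$ and otherwise stays. Action $0$ moves down. The episode ends in success at $2k$ and in failure at $-1$. Again $\pi^\dagger\equiv1$.

\begin{theorem}\label{thm:dither}
Let $\bR$ be any reward on $C_k$ with values in $[-1,1]$ and margin $\delta>27k2^{-k}$. Consider a learner that starts from the uniform policy and, after each episode, changes its policy only at the states visited. Suppose that it never raises above $\frac12$ the probability of an action that is strictly worse under the current $\bQ^\pi$. Then, with probability at least $1-K2^{-k}$, none of its first $K$ episodes reaches state $k$.
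\end{theorem}

This includes $\epsilon$-greedy, Boltzmann and mirror-ascent updates at visited states, with exact action values and any step size. The proofs of Theorems~\ref{thm:landscape} and~\ref{thm:dither} are in the Appendix.

\paragraph{Rewards with memory.}
If the simulator cannot be modified, one can instead pay reward $1$ until the first mistake and $0$ from then on. REINFORCE then makes the same updates as in $\bM$. So one bit of memory in the reward achieves what no function of the state and action can.

\paragraph{Scope of the lower bound.}
Theorem~\ref{thm:lower} concerns one fixed reward that must serve three learners. It does not exclude a reward tailored to a single known initialization, or one that changes during training. For sampled gradients it assumes \eqref{eq:step}, and we make no claim about larger steps.

\section{Conclusions}

Knowing the optimal policy is not enough to write a Markov reward that teaches it efficiently to policy gradient learners. A penalty large enough to correct one learner drives another away from the states where it needs practice, and avoiding this conflict requires an exponential range of penalties. Shaping the dynamics removes the conflict, and needs only an abstraction and an abstract policy. It remains open whether a similar separation holds for finite-horizon learners with a fixed rate of random exploration.

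\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:logits}
Let $x_t=\theta_t(s)$ be one logit of a gradient learner, and let $K\le e^k$.
\begin{enumerate}[(a)]
\item If $x_0=8k$, then $\Prob(\min_{t\le K}x_t<6k)\le e^{-2k}$.
\item If $x_0=0$, then $\E x_\tau\ge-2k-2$ for every stopping time $\tau\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_t=x_{t+1}-x_t$. Then $|\Delta_t|\le1$. Since $|\nabla_t(s)|\le Hpq$ and $pq\le e^{-|x_t|}$,
\[
\E_t|\Delta_t|\le\eta_t\big(Hpq+\sigma\sqrt{pq}\big)\le\sqrt{pq}\le e^{-|x_t|/2}.
\]
For (a), the expected distance traveled until time $K$ or the first passage below $6k$ is at most $Ke^{-3k}$. Such a passage requires a distance of at least $2k$. Apply Markov's inequality.

For (b), let $\psi(x)=\max\{0,-2k-1-x\}$. The value $\psi(x_t)$ can change only when $x_t\le-2k$, and then by at most $|\Delta_t|$. Hence $\E\psi(x_\tau)\le Ke^{-k}\le1$. The claim follows from $x\ge-2k-1-\psi(x)$.
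\end{proof}

\begin{lemma}\label{lem:select}
Let $n\ge3$, and let $\bR$ be a reward on $M_{n,m}$ with margin $\delta\ge H2^{1-n/2}$. With $\mu_j$ as in \eqref{eq:mu}, some block $i\ge3$ satisfies $\mu_{i-2},\mu_{i-1}\le2\mu_i$.
\end{lemma}

\begin{proof}
Otherwise, from each block $i\ge3$ we can go back one or two blocks and more than double $\mu_i$. Starting at block $n$, we can do so at least $(n-2)/2$ times. We reach a gap larger than $\delta2^{(n-2)/2}\ge H$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that all gaps are nonnegative and $m\ge40$. Fix a softmax policy and a block $i$ with active lanes $l,l'$ and first active states $v_l,v_{l'}$. Let $\mathcal F$ be a set of at least $m/2$ layers of the block in which both active logits lie in $[-1,1]$. Put $F=d(v_l)W(v_l)+d(v_{l'})W(v_{l'})$. Then
\[
W(v_l),\,W(v_{l'})\ge\frac{m\mu_i}{20},\qquad\qquad\sum_{h\in\mathcal F}\big(|\nabla(h,l)|+|\nabla(h,l')|\big)\le3F .
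\]
\end{lemma}

\begin{proof}
At the active states of layers in $\mathcal F$, both actions have probability in $[\frac14,\frac34]$. From $v_l$ or $v_{l'}$, the number $Z$ of lane changes in the block therefore has $\E Z\ge m/8$. Lane changes alternate in direction. So at least $(Z-1)/2$ of them leave the lane that attains the maximum in \eqref{eq:mu}, and each of these costs at least $\mu_i$. The first claim follows because $(m/8-1)/2\ge m/20$.

For the second claim, let $f=d(v_l)+d(v_{l'})$, and condition on entering the block in an active lane. For a layer $j$ of the block, let $X_j=g(s_j)\one\{a_j=0\}$. For the layer $j$ that follows the block, let $X_j=W(s_j)$. These variables are nonnegative, and $\sum_j\E X_j=F/f$.

For $h\le j$, let $\Gamma_h^j$ be the difference between the expectations of $X_j$ started from $(h,l)$ and from $(h,l')$. For $h<j$,
\[
\Gamma_h^j=\big(1-q(h,l)-q(h,l')\big)\,\Gamma_{h+1}^j .
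\]
The factor has absolute value at most $1$, and at most $\frac12$ if $h\in\mathcal F$.

Fix $j$, and let $h_1>h_2>\cdots$ be the layers of $\mathcal F$ before $j$, if there are any. At layer $h_1+1$, each active lane has conditional probability at least $\frac14$. Since $X_j\ge0$, this gives $|\Gamma^j_{h_1+1}|\le4\E X_j$. It follows that $|\Gamma^j_{h_r+1}|\le2^{1-r}\cdot4\E X_j$. Summing over $r$ and then over $j$,
\[
\sum_{h\in\mathcal F}\big|W(h+1,l)-W(h+1,l')\big|\le\sum_j\ \sum_{h\in\mathcal F,\ h<j}|\Gamma^j_{h+1}|\le\frac{8F}f .
\]
Now insert this into \eqref{eq:grad}. The terms $d(s)p(s)q(s)g(s)$ sum to at most $F$. In each layer, the two weights $d(s)p(s)q(s)$ sum to at most $f/4$, so the remaining terms sum to at most $2F$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:landscape}.}
(a) For $s$ in layer $h$, let $\bR(s,a)=2^{-h}\one\{a=\pi^\dagger(s)\}$. Under every policy $\pi$, every mistake $a$ satisfies
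\[
\bQ^\pi(s,\pi^\dagger(s))-\bQ^\pi(s,a)\ge2^{-h}-\sum_{j=h+1}^H2^{-j}=2^{-H}.
\]
So the margin is at least $2^{-H}$. If $\pi$ errs at a state that it visits, moving a little probability to the expert's action there strictly increases $\bJ$.

(b) Here $n=H/6$, so Lemma~\ref{lem:select} applies. Let $i$ be the block that it gives, $\mu=\mu_i$, and $c$ the resting lane. Let $v_0,v_1,v_2$ be the first states of the block. For an initial state $s$, let $w(s)$ be the least total gap of a path from $s$ to $v_c$.

Define a deterministic policy $\pi^\circ$ as follows. Before block $i$, it follows a cheapest path to $v_c$ whenever one exists. At the active states of block $i$, it plays $0$. Everywhere else it plays $1$. Then $W^{\pi^\circ}(s)=w(s)$, and $\pi^\circ$ makes a mistake exactly when it starts outside lane $c$.

For $l\ne c$, the policy $\pi^\circ$ changes lane six times from $v_l$, so $W^{\pi^\circ}(v_l)\ge3\mu$. By continuity, $W^\pi(v_l)\ge2\mu$ for all $\pi$ near $\pi^\circ$.

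We claim that any path from $s$ to such a $v_l$ has total gap at least $w(s)-2\mu$. If the path visits lane $c$, it could stay there for free and reach $v_c$. If it does not, it is in lane $l$ throughout blocks $i-2$ and $i-1$, where it could move to lane $c$ for at most $2\mu$. This proves the claim.

Paths to $v_c$ cost at least $w(s)$, and $W^\pi(v_c)\ge0$. Hence $W^\pi(s)\ge w(s)$ for every initial state $s$ and every $\pi$ near $\pi^\circ$. So $\pi^\circ$ is a local maximum. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:dither}.}
Suppose that $p(j)\le\frac12$ for all $j$. The position $X$ then has drift at most $-\frac14$, so the expected length of an episode from $j$ is at most $4(j+1)$. Also, $2^X$ is a supermartingale. Under $\pi^\dagger$, the expected length is at most $4k$. All values are thus finite, and $W$ is again the expected sum of gaps, with $W(-1)=0$.

The costs of the two actions at $j$ are
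\[
c_0(j)=g(j)+W(j-1),\qquad c_1(j)=\tfrac12\big(W(j)+W(j+1)\big),
\]
where $c_a(j)=\bV^{\pi^\dagger}(j)-\bQ^\pi(j,a)$. For $j\le k$ we have $c_0(j)\le4k+1+4k\le9k$. From such a $j$, the walk reaches $2k$ with probability at most $2^{-k}$. Otherwise it eventually moves from $j$ to $j-1$. Therefore $W(j)\ge c_0(j)-9k2^{-k}$.

For $j<k$, applying this at $j$ and at $j+1$ gives
\[
c_1(j)\ge c_0(j)+\tfrac12\big(g(j+1)-27k2^{-k}\big)>c_0(j).
\]
So action $1$ is strictly worse at every state below $k$. As long as no episode reaches $k$, the condition $p\le\frac12$ is preserved everywhere. Under that condition, each episode reaches $k$ with probability at most $2^{-k}$. A union bound completes the proof. \hfill$\square$

\end{document}
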